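# Improving the Square-Root Regret Exponent in Online Matching with Perishable Resources Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Customers arrive by Poisson processes and must be matched immediately to resources that expire. When an instance of size $n$ has its capacities and arrival rates multiplied by $\gamma$, static routing loses $O(n\sqrt\gamma)$. We ask whether an efficient algorithm can lose much less relative to the optimal dynamic policy.

**Academic / Practical Relevance:** The usual $\sqrt\gamma$ lower bounds compare a policy with a linear program or with hindsight. They do not show that it must fall short of the optimal dynamic policy.

**Methodology:** We use the fluctuations of Poisson demand to simulate an interactive proof inside a matching instance.

**Results:** Unless PSPACE = BPP, no algorithm with running time polynomial in $n$ and $\gamma$ guarantees regret $\mathrm{poly}(n)\gamma^{1/2-\epsilon}$ or $O(n^{1-\epsilon}\sqrt\gamma)$, for any $\epsilon>0$. This holds with known 0/1 rewards, constant arrival rates and two compatible resources per customer, provided the number of expiration dates may grow with $n$. In the same setting, the least achievable loss against hindsight is PSPACE-hard to approximate within a polynomial factor. The barrier in $\gamma$ also holds per cycle for recurrent resources with six-dimensional features.

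**Managerial Implications:** With constant rates, 0/1 rewards and one common expiration date, re-solving a linear program has bounded regret. Staggered expiration dates alone make such a guarantee computationally infeasible in the worst case.

**Key words:** Online matching, Perishable resources, Computational complexity

## 1. Introduction

An appointment platform assigns each request to a provider and a service date, and unused slots are lost. Pan, Song, Zhao, and Truong (2020) model this as online matching with perishable resources and unknown contextual rewards. They scale capacities and arrival rates by $\gamma$, and they define regret against the optimal dynamic policy that knows the rewards. Their regret bound has a learning part and an allocation part. The allocation part is of order $\sqrt\gamma$ in every service cycle, and they argue that this order cannot be avoided.

Their lower-bound calculation, however, measures the distance to a deterministic linear program (LP). The optimal dynamic policy also falls short of that LP, although its regret is zero. Once the rewards are known, the only obstacle to zero regret is the cost of computing the policy. The question behind their bound is therefore whether an *efficient* algorithm can improve on the exponent $1/2$.

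There are reasons to expect that it can. Offline matching is a network flow problem. Large capacities make integrality unimportant. With stationary demand and a common expiration date, simple policies have regret bounded in $\gamma$.

We prove that it cannot, unless PSPACE = BPP. The hard instances have constant arrival rates, known 0/1 rewards and two compatible resources per customer. Each is a fixed base instance, scaled exactly as in Pan et al. (2020), and it stays hard for every $\gamma\ge n^2$. Thus both exponents in the classical $O(n\sqrt\gamma)$ bound are optimal among efficient algorithms. To our knowledge, this is the first hardness result for online matching whose gap grows like $\sqrt\gamma$.

The gap is also large in relative terms. No efficient algorithm can keep its loss against hindsight within a factor $n^{1/21}$ of the optimal policy's loss, under the same complexity assumption.

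These are worst-case results, and the instances use polynomially many expiration dates. They do not exclude constant-factor improvements to the $O(n\sqrt\gamma)$ bound. Nor do they exclude running times or regret constants that are superpolynomial in $n$.

## 2. Literature review

### 2.1. Advance scheduling

Patrick, Puterman, and Queyranne (2008) use approximate dynamic programming to handle the large state space of advance scheduling. Wang, Truong, and Bank (2015) decompose the problem by resource using an LP, and Pan et al. (2020) add learning to that approach. For general matching with large capacities, LP-based policies obtain a $1-O(\gamma^{-1/2})$ fraction of the optimum (Alaei, Hajiaghayi, and Liaghat 2012).

### 2.2. Bounded regret

Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain bounded loss against hindsight in stationary models with finitely many customer types. Proposition 1 below is a version of the last result, included for comparison.

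### 2.3. Approximating the optimal dynamic policy

The closest work is Papadimitriou, Pollner, Saberi, and Wajc (2021). They prove that some constant-factor approximation of the optimal online matching policy is PSPACE-hard. Braverman et al. (2025) extend this to unweighted matching, and Teng and Yang (2026) study hardness with i.i.d. arrivals. These works concern unit capacities and do not give a gap that grows with $\gamma$.

On the positive side, Swamy and Shmoys (2012) approximate a class of stochastic LPs with a fixed number of stages. Cetin, Chen, and Goldberg (2025) treat long horizons with an error proportional to the number of periods.

| Work | Setting | Benchmark | Conclusion |
|---|---|---|---|
| Pan et al. (2020) | Scale $\gamma$ | LP | Loss of order $\sqrt\gamma$ per cycle |
| Vera and Banerjee (2021) | Stationary, common expiration | Hindsight | Loss bounded in $\gamma$ |
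| Papadimitriou et al. (2021) | Unit capacities | Optimal policy | Some constant ratio is hard |
| This paper | Scale $\gamma$, stationary, many expiration dates | Optimal policy | Regret $\mathrm{poly}(n)\gamma^{1/2-\epsilon}$ is hard |

**Table 1.** Comparison with the closest results.

We borrow the interactive proof for PSPACE (Lund et al. 1992, Shamir 1992) in the form given by Shen (1992). Proof systems were applied to the hardness of stochastic optimization by Condon et al. (1997). Rewarding a prover for honesty is the idea behind rational proofs (Azar and Micali 2012). Our bound on the value of a policy uses martingale bid prices, as in Akan and Ata (2009).

## 3. Problem formulation

### 3.1. Model

We use the model of Pan et al. (2020), restricted to constant arrival rates. There are $K$ cycles of length $L$. In cycle $k$, resource type $j$ offers capacity $\gamma\bar c_j$, which expires at time $s_{jk}=(k-1)L+s_j$. Type-$i$ customers arrive by a Poisson process of rate $\gamma\bar\lambda_i$, independently across types.

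A customer arriving at time $t$ is either rejected or assigned one remaining unit of some $(j,k)$ with $t\le s_{jk}\le t+W$. The mean reward is
$$x_i^\top Ay_j+a(s_{jk}-t),$$
where $x_i,y_j$ are feature vectors. We take the booking window to be $W=L$. The numbers $\gamma,L,\bar c_j,\bar\lambda_i$ and $s_j\le L$ are positive integers. The *size* of the base instance is its capacity plus expected demand per cycle:
$$n=\sum_j\bar c_j+L\sum_i\bar\lambda_i .$$

An instance is *basic* if $K=1$, each customer type has at most two compatible resources, and the reward is 1 for a compatible resource and 0 otherwise. This is the case of indicator features, $a=0$ and a 0/1 matrix $A$.

### 3.2. Regret

Let $V^*$ be the expected reward of the optimal dynamic policy with known rewards. Let $V^{HS}$ be the expected reward of the best assignment in hindsight. Their difference
$$\Delta^*=V^{HS}-V^*$$
is the least loss against hindsight that any policy can achieve.

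**Definition 1.** The regret of an algorithm is $Reg^{Alg}=V^*-V^{Alg}$. A randomized algorithm is *efficient* if its running time is polynomial in $n$, $\gamma$, $K$, the encoding length of the rewards and the number of arrivals. It reads arrival times bit by bit.

The algorithm is given $A$ and $a$, so our lower bounds also apply to algorithms that must learn them.

On a basic instance, routing customers independently according to the deterministic LP sends resource $j$ a Poisson number of customers with mean at most $\gamma\bar c_j$. The expected overflow is at most $\sqrt{\gamma\bar c_j}/2$. The LP value is at least $V^*$, so this policy has regret at most $n\sqrt\gamma/2$.

## 4. Overview of Reduction and Main Results

### 4.1. Two-step reduction

We first turn a quantified Boolean formula into a game in which a token moves through a layered graph while coins are tossed. The token's position is the memory of a verifier. That memory is too small to hold past coins, so the player reports them when they are needed. Small chances to escape from the graph make truthful reports optimal.

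We then realize the game by matching. The token is an excess of demand, passed between resources by flexible customers. A coin is the sign of a much larger fluctuation. An exit is spare capacity of intermediate size, which overflow from a coin can fill. Expiration dates force each move to be made before the next coins are seen.

### 4.2. Main results

**Theorem 1.** *A polynomial-time algorithm maps each quantified Boolean formula $\Phi$ to a basic instance of polynomial size $n\ge|\Phi|$ and an integer $g\ge1$ such that, for every $\gamma\ge n^2$,*
$$\Phi\text{ true}\ \Rightarrow\ \Delta^*\le g\sqrt\gamma,\qquad \Phi\text{ false}\ \Rightarrow\ \Delta^*\ge n^{1/20}g\sqrt\gamma .$$

**Theorem 2.** *Fix $C,\epsilon>0$. Unless PSPACE = BPP, neither of the following bounds can be guaranteed by an efficient algorithm for all basic instances and all $\gamma$:*

*(a) $Reg^{Alg}\le C\,(n^C\gamma^{1/2-\epsilon}+n^{1/21}\Delta^*)$;*

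*(b) $Reg^{Alg}\le C\,n^{1-\epsilon}\sqrt\gamma$.*

Since $V^*\le n\gamma$, part (a) also excludes an approximation ratio of $1-\gamma^{-1/2-\epsilon}$ when $\gamma$ is part of the input.

The next theorem covers repeated cycles. Its second term allows any learning cost that is polynomial in $n$ and $\gamma$ and polynomially sublinear in $K$.

**Theorem 3.** *Fix $C,\epsilon>0$. Consider instances with constant arrival rates, $W=L$, six-dimensional features, $a<0$ and mean rewards in $[0,1]$. Unless PSPACE = BPP, no efficient algorithm guarantees, for all such instances and all $\gamma$ and $K$,*
$$Reg^{Alg}\le CKn^C\gamma^{1/2-\epsilon}+C(n\gamma)^CK^{1-\epsilon}.$$

Differing expiration dates are essential to Theorems 1 and 2.

**Proposition 1** (after Vera and Banerjee 2021). *On basic instances with $s_j=L$ for all $j$, an efficient algorithm has $V^{HS}-V^{Alg}\le288n^3$ for every $\gamma$.*

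The proof is in Appendix A.

## 5. The escape game

### 5.1. Precise rules

An *escape game* is played on a directed graph with layers $1,\dots,\ell$. Layer 1 is a single node $u_1$, from which every node is reachable. Arcs go from one layer to the next, and every node outside the last layer has a successor.

Each layer has a set of fair coins, and all coins are independent. A node $u$ may have a *gate* $\Gamma(u)$, which is a nonempty set of coins from its own or earlier layers. Every coin belongs to some gate. A node is *open* if it has a gate and all coins in that gate show heads. Otherwise it is *closed*.

A token starts at $u_1$. When it enters layer $s$, that layer's coins are tossed. If its node is open, it escapes. Otherwise the player moves it to a successor, or fails if $s=\ell$.

We consider two information regimes. In the *online* regime, $\mathcal G_s$ is generated by the coins of layers at most $s$. In the *hindsight* regime, every $\mathcal G_s$, including $\mathcal G_0$, is generated by all coins. For $u$ in layer $s$, define
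$$F(u)=\mathbf 1\{u\text{ closed}\}\min_{v:\,u\to v}E[F(v)\mid\mathcal G_s],\tag{1}$$
where the minimum is 1 in the last layer. By backward induction, $f=E[F(u_1)]$ is the least failure probability. We write $f^{ON}$ and $f^{HS}$ for its two values.

### 5.2. A verifier with short memory

A *checking program* is a layered graph with coins as above, but without gates. Some nodes in its last layer are *accepting*.

Certain layers $s\le\ell-2$ are *query layers*. Each has one designated coin from a layer at most $s$. The nodes of layer $s+1$ are marked heads or tails, and each node of layer $s$ has one successor with each mark. A path is *truthful* if, at every query, it follows the mark that agrees with the designated coin.

**Lemma 1.** *From $\Phi$ one can construct in polynomial time a checking program that has a reachable accepting node and the following properties.*

1. *If $\Phi$ is true, some online strategy always follows a truthful accepting path.*
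2. *If $\Phi$ is false, every online strategy follows a truthful accepting path with probability at most $1/4$.*

*Proof.* Write $\Phi=Q_1x_1\cdots Q_vx_v\,\phi$, with $\phi$ in conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by innermost existential copies, tied to the original by a cycle of implications.

Let $\tau=v+v(v+1)/2$. Work in the field with $2^b$ elements, where $b$ is least with $2^b\ge12\tau$. Reading $\neg x$ as $1-x$, put
$$P=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }z\text{ of the clause}}(1-z)\Big).$$
For a polynomial $q$, let $q_0,q_1$ be its restrictions to $x=0,1$, and define
$$\forall_xq=q_0q_1,\qquad \exists_xq=1-(1-q_0)(1-q_1),\qquad \mathsf L_xq=(1-x)q_0+xq_1 .$$
Let $O_1,\dots,O_\tau$ be the sequence
$$Q_1,\mathsf L_{x_1},\ Q_2,\mathsf L_{x_1},\mathsf L_{x_2},\ \dots,\ Q_v,\mathsf L_{x_1},\dots,\mathsf L_{x_v},$$
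where $Q_i$ acts on $x_i$. Put $P_k=O_{k+1}\cdots O_\tau P$.

The operators $\mathsf L$ preserve values at Boolean points, so $P_0$ is the truth value of $\Phi$. Every $P_k$ has degree at most three in each variable. Indeed, $P$ does, $\mathsf L$ preserves this property, and quantifiers are applied only to multilinear polynomials.

Shen's protocol starts with the claim $P_0=1$. Before round $k$, the verifier holds a claimed value of $P_{k-1}$ at the current values of its variables. If $O_k$ acts on $x$, the round has three steps.

1. The player names a polynomial $w(x)$ of degree at most three. The honest choice is $P_k$, with the other variables at their current values.
2. The verifier checks that $O_kw$ equals the claimed value. If $O_k=\mathsf L_x$, it evaluates $O_kw$ at the current value of $x$.
3. A uniform field element $\rho$ is drawn using $b$ new coins. It becomes the value of $x$, and $w(\rho)$ becomes the claimed value of $P_k$.

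After round $\tau$, the verifier checks the claim by evaluating $P$. It accepts if all checks pass.

Honest play from a true claim is always accepted. If a claim is false and step 2 passes, then $w$ differs from the honest polynomial, so the two agree at no more than three points. A false formula is therefore accepted with probability at most $3\tau/2^b\le1/4$.

For every formula, at least one accepting transcript exists. Take a first challenge $\rho\notin\{0,1\}$ and a polynomial $w$ with $w(0)=w(1)=1$ and $w(\rho)=P_1(\rho)$. Then continue honestly.

Now let the verifier query a challenge's $b$ coins whenever it needs that challenge, instead of storing it. The sequence of coins queried depends only on $\Phi$. The verifier stores the claim, the coefficients of $w$, the element being read, two running products for evaluating $P$, the last answer and a failure flag. After a failed check it sets the flag and continues.

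This memory has $2^{O(b)}$ states, which is polynomial in $|\Phi|$. Use the reachable states at each step as a layer, and end with an extra step that records the verdict. Assign the coins of each round to the layer that first records that round's $w$. Truthful paths are exactly the runs of the protocol. □

### 5.3. Making truthful answers optimal

**Lemma 2.** *From $\Phi$ one can construct in polynomial time an escape game with $f^{ON}=f^{HS}$ if $\Phi$ is true, and $f^{ON}\ge f^{HS}+1/(64\ell)$ if $\Phi$ is false.*

*Proof.* Take the program of Lemma 1 and call its coins *challenge coins*. Let $h$ be least with $2^h\ge4\ell$, and put $p=2^{-h-1}$. Then $1/(16\ell)\le p\le1/(8\ell)$.

In each layer that follows a query, say of coin $y$, add a set $H$ of $h$ new coins and one further new coin $y'$. Assign gates as follows:

- nodes marked heads get the gate $H\cup\{y\}$;
- nodes marked tails get the gate $H\cup\{y'\}$.

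Give all accepting nodes a common gate of $h+2$ new coins in the last layer. It opens with probability $p/2$.

Condition on the challenge coins. After a query, the probability that the token's node is open is:

| | Answer heads | Answer tails |
|---|---|---|
| $y$ is heads | $2p$ | $p$ |
| $y$ is tails | $0$ | $p$ |

A false answer thus lowers this probability by exactly $p$. Let $\alpha_s\in\{p,2p\}$ be the probability for the truthful answer to query $s$. Put $\Pi=\prod_s(1-\alpha_s)$. This depends only on the challenge coins, and $3/4\le\Pi\le1$.

*Hindsight.* If any node following a query is open, then all nodes of that layer with the truthful mark are open. An accepting node is also always reachable. Hence a player with hindsight escapes exactly when some node of the graph is open, and
$$f^{HS}=(1-p/2)E[\Pi].$$

*True formulas.* The honest strategy has this same failure probability, so $f^{ON}=f^{HS}$.

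*False formulas.* Each added coin is used only in its own layer. By induction in (1), some optimal online strategy therefore chooses its moves from the challenge coins alone. Extend its path to the last layer, ignoring escapes. Given the challenge coins, this path is fixed, and its nodes open independently.

A truthful path fails with probability $\Pi(1-p/2)$ if it accepts, and $\Pi$ otherwise. A path with a false answer fails with probability at least
$$\Pi(1+p)(1-p/2)\ge\Pi .$$
Lemma 1 now gives $f^{ON}\ge E[\Pi]-p/8$. Therefore
$$f^{ON}-f^{HS}\ge\frac p2\Big(E[\Pi]-\frac14\Big)\ge\frac p4\ge\frac1{64\ell}.\qquad\square$$

## 6. From the game to a matching instance

### 6.1. Construction

Let $m$ be at least $|\Phi|$ and at least the total number of nodes, arcs, coins and gate memberships in the game. Put $Q=m^{100}$. We take $m$ larger than a suitable absolute constant, so that in particular $2^m\ge Q$. All constants hidden by $O(\cdot)$ are absolute.

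Set $t_s=(s+1)(Q^8+1)$ and $L=t_{\ell+1}$. For $s=0,\dots,\ell$, *step $s$* is the interval $(t_s,t_{s+1}]$. Its first $Q^8$ time units are its *observation period*, and its last unit is its *transfer period*.

Each customer type has two compatible resources, written (first choice, second choice). The order is only used in the analysis, since both earn reward 1. Every type arrives at a constant rate throughout $[0,L]$.

**Noisy resources.** These are listed below.

| Resource | Step | Base rate of its noise type |
|---|---|---|
| The source $S$ | $0$ | $Q^2$ |
| Sinks $G_u^1,\dots,G_u^m$ for each gated node $u$ in layer $s$ | $s$ | $Q^4$ |
| $C_y$ for each coin $y$ in layer $s$ | $s$ | $Q^8$ |

A noisy resource $j$ of step $s$ expires at $t_{s+1}$. It has its own *buffer* resource, which expires at $t_s$. It also has its own *noise type*, with choices (buffer, $j$) and the listed rate.

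**Quiet resources.** Each node $u$ of layer $s$ has a resource $R_u$ that expires at $t_{s+1}$. Each coin $y$ has a *recorder* $D_y$ that expires at $L$.

**Link types.** There is one customer type of base rate 1 for each of these pairs:

- $(S,R_{u_1})$, and $(R_u,R_v)$ for each arc $u\to v$;
- $(R_u,G_u^k)$ for each sink;
- $(C_y,D_y)$ for each coin;
- $(D_y,G_u^k)$ for each sink and each $y\in\Gamma(u)$.

**Capacities.** A customer is *live* if at least one of its choices is unexpired when it arrives. Its *default* is its first choice if that is unexpired, and its second choice otherwise. A buffer's capacity is twice its expected default load. Every other resource has capacity equal to its expected default load.

These capacities are $\gamma$ times positive integers that do not depend on $\gamma$. There are $O(m^2)$ resources and types, and $L=O(mQ^8)$. Thus we have a basic instance with
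$$Q^{16}\le n=O(m^3Q^{16}).\tag{2}$$

### 6.2. Coins from Poisson fluctuations

For a noisy resource $j$, let $Z_j$ be the number of arrivals of its noise type in its observation period, minus the mean. The $Z_j$ are independent. Their variances are $Q^{10}\gamma$ for the source, $Q^{12}\gamma$ for a sink and $Q^{16}\gamma$ for $C_y$.

For a resource $j$ that is not a buffer, let $\xi_j$ be its default load minus its capacity. Then
$$\xi_j=Z_j+\zeta_j,$$
where $Z_j=0$ for quiet resources. The remainders $\zeta_j$ come from link types and from noise types in transfer periods. They have mean zero and are independent of the $Z$'s.

We use four facts about a centered Poisson variable $Z$ whose variance $\mu$ is a positive integer:
$$P(Z<0)\le\tfrac12\le P(Z\le0),\qquad \max_zP(Z=z)\le\mu^{-1/2},$$
$$E[Z^+]=E[Z^-]\ge\sqrt\mu/3,\qquad E[(Z-\mu)^+]\le1/4 .\tag{3}$$
The first says that an integer Poisson mean is a median (Choi 1994). The second and third follow from Stirling's formula and $E[Z^+]=\mu P(Z=0)$. The fourth follows from
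$$(z-c)^+\le z^2/(4c)\quad\text{for }c>0.\tag{4}$$

Declare coin $y$ heads if $Z_{C_y}<0$ and tails if $Z_{C_y}>0$. Break a tie by an independent lottery that makes the coin exactly fair, which is possible by (3). We may reveal the lottery at the end of the observation period, because independent randomization does not change optimal values.

Let $Loss$ be the least expected number of live customers who earn no reward, in either the online or the hindsight regime. Then
$$\Delta^*=Loss^{ON}-Loss^{HS}.$$
The next two lemmas hold in both regimes, with the corresponding $F$ and $f$ from (1). They use the same constant in both:
$$B=\sum_yE[Z_{C_y}^+]+\sum_{u\text{ gated}}\sum_{k=1}^m2^{-|\Gamma(u)|}E[Z_{G_u^k}^+].$$

### 6.3. Lower bound on the loss of any policy

**Lemma 3.** $Loss\ge B+f\,E[Z_S^+]$.

*Proof.* Define random prices in $[0,1]$. Buffers have price 0, and
$$\pi_{C_y}=\pi_{D_y}=\mathbf 1\{y\text{ tails}\},\qquad \pi_{G_u^k}=1-\mathbf 1\{u\text{ open},\ Z_{G_u^k}<0\},$$
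$$\pi_{R_u}=F(u),\qquad \pi_S=\mathbf 1\{Z_S>0\}\,E[F(u_1)\mid\mathcal G_0].$$

Fix a policy, and let $X$ count the live customers who earn no reward. For a type with choices $(j,j')$, let $X_{jj'}$ count its *diverted* customers, namely those assigned to $j'$ while $j$ is unexpired.

By the capacity constraint, $\xi_j$ is at most the number of unrewarded customers with default $j$, plus diversions from $j$, minus diversions to $j$. Multiplying by $\pi_j$ and summing gives
$$\sum_{j\text{ not a buffer}}\pi_j\xi_j\le X+\sum_{(j,j')}(\pi_j-\pi_{j'})X_{jj'}.\tag{5}$$

We claim that each term in the last sum has nonpositive expectation.

- For noise types and the links $(C_y,D_y)$, $(D_y,G_u^k)$ and $(R_u,G_u^k)$, we have $\pi_j\le\pi_{j'}$ in every outcome.
- In the hindsight regime, (1) gives the same inequality for the remaining links.
- In the online regime, take $(R_u,R_v)$ with $u$ in layer $s$. Its number of diversions is fixed by time $t_{s+1}$, when $R_u$ expires. The coins of later layers are independent of the history at that time. Given this history, the expected price difference is $F(u)-E[F(v)\mid\mathcal G_s]\le0$. The link $(S,R_{u_1})$ is handled in the same way at time $t_1$.

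The prices are independent of the $\zeta$'s. Taking expectations in (5) therefore gives
$$E[X]\ge\sum_{j\text{ noisy}}E[\pi_jZ_j].$$
Resource $C_y$ contributes $E[Z_{C_y}^+]$. Sink $G_u^k$ contributes $P(u\text{ open})E[Z_{G_u^k}^-]$, and the source contributes $fE[Z_S^+]$. These add up to $B+fE[Z_S^+]$. □

### 6.4. Upper bound on the optimal loss

**Lemma 4.** *For $\gamma\ge Q^{24}$,* $\ Loss\le B+f\,E[Z_S^+]+O(m^5Q^4\sqrt\gamma)$.

*Proof.* Send every live customer to its default, except for the following planned diversions.

1. In step 0, divert $Z_S^+$ customers from $S$ to $R_{u_1}$. This excess is the token.
2. For each coin $y$, in its step, divert $Z_{C_y}^+$ customers from $C_y$ to $D_y$.
3. For each closed gated node $u$, in its step, choose a tails coin $y\in\Gamma(u)$. Divert $Z_{G_u^k}^-$ customers from $D_y$ to $G_u^k$, for every $k$.
4. In step $s\ge1$, suppose the token is at node $u$. If $u$ is open, divert $Z_S^+$ customers from $R_u$ to a sink of $u$ with the largest $Z^-$. If $u$ is closed and $s<\ell$, divert $Z_S^+$ customers to $R_v$, where $v$ attains the minimum in (1).

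Each planned amount is known at the start of the relevant transfer period. The policy diverts the first customers of that link type who arrive in the period, up to the planned amount. A customer sent to a full resource is rejected. The number lost is thus the sum, over resources, of the positive part of attempted load minus capacity.

*The idealized loss.* First suppose that all planned diversions occur, every $\zeta_j$ is zero and no buffer overflows. Let $Y_y$ be the total diverted from $D_y$. The excesses are as follows.

- The source and the resources $C_y$ have none.
- Recorder $D_y$ has $(Z_{C_y}^+-Y_y)^+=Z_{C_y}^+-Y_y+(Y_y-Z_{C_y}^+)^+$.
- A sink $G$ has $Z_G^+$, plus at most $(Z_S^+-Z_G^-)^+$ if it receives the token.
- The resources $R_u$ have $Z_S^+$ in total if the token fails, and none otherwise.

Their sum is at most
$$\sum_yZ_{C_y}^++\sum_{u,k}\Big(Z_{G_u^k}^+-Z_{G_u^k}^-\mathbf 1\{u\text{ closed}\}\Big)+Z_S^+\mathbf 1\{\text{fail}\}+e_1+e_2,$$
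where
$$e_1=\sum_y(Y_y-Z_{C_y}^+)^+,\qquad e_2=\sum_{u\text{ gated}}\Big(Z_S^+-\max_kZ_{G_u^k}^-\Big)^+ .$$
The coins are independent of the source and sink fluctuations. Hence the first three terms have expectation $B+fE[Z_S^+]$.

*The error $e_1$.* Put $Y=\sum_{u,k}Z_{G_u^k}^-$. It is independent of $Z_{C_y}$, and $E[Y^2]\le m^4Q^{12}\gamma$. We have $Y_y\le Y$, and $Y_y=0$ unless $Z_{C_y}\ge0$. By the point-mass bound in (3),
$$E[e_1]\le\sum_yE\big[Y\mathbf 1\{0\le Z_{C_y}<Y\}\big]\le\frac{m\,E[Y^2]}{Q^8\sqrt\gamma}\le m^5Q^4\sqrt\gamma .$$

*The error $e_2$.* The term for $u$ is at most $Z_S^+$. It vanishes unless all $m$ sinks of $u$ have $Z>0$, or one of them has $-Z_S^+<Z\le0$. By (3),
$$E[e_2]\le m2^{-m}E[Z_S^+]+\frac{m^2E[Z_S^2]}{Q^6\sqrt\gamma}\le2m^2Q^4\sqrt\gamma .$$

It remains to remove the three idealizations.

*Remainders.* They add at most $\sum_j|\zeta_j|$. Their total variance is $O(m^2L\gamma)=O(m^3Q^8\gamma)$. There are $O(m^2)$ of them, so Cauchy–Schwarz bounds their expected contribution by $O(m^3Q^4\sqrt\gamma)$.

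*Buffers.* Each adds at most $1/4$ in expectation, by (3).

*Missing diversions.* Suppose a link plans $z$ diversions and receives $N\sim\mathrm{Poisson}(\gamma)$ customers in the transfer period. The shortfall adds at most $(z-N)^+$ to the loss. By (4),
$$(z-N)^+\le(z-\gamma/2)^++(\gamma/2-N)^+\le\frac{z^2+(\gamma-N)^2}{2\gamma}.$$
Since $E[z^2]\le Q^{16}\gamma$, all links together add $O(m^2Q^{16})$ in expectation. This is $O(m^2Q^4\sqrt\gamma)$ when $\gamma\ge Q^{24}$. □

### 6.5. Proof of Theorem 1

Apply the construction to the game of Lemma 2, and put $g=m^6Q^4$. By (2), $\gamma\ge n^2$ implies $\gamma\ge Q^{24}$. Apply Lemmas 3 and 4 in both regimes and subtract. Since $m$ exceeds a suitable constant,
$$\big|\Delta^*-(f^{ON}-f^{HS})E[Z_S^+]\big|\le g\sqrt\gamma .$$

If $\Phi$ is true, this gives $\Delta^*\le g\sqrt\gamma$.

If $\Phi$ is false, Lemma 2, the bound $\ell\le m$ and (3) give
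$$\Delta^*\ge\frac{Q^5\sqrt\gamma}{192m}-g\sqrt\gamma=\Big(\frac{m^{93}}{192}-1\Big)g\sqrt\gamma .$$
By (2), $n^{1/20}=O(m^{81})$. So the last expression is at least $n^{1/20}g\sqrt\gamma$. □

## 7. Lower bounds for efficient algorithms

Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). In each proof below, we use the assumed algorithm to decide $\Phi$ in randomized polynomial time. We may assume that $|\Phi|$, and hence $n$, is large.

When $n$, $\gamma$ and $K$ are polynomially bounded, arrivals can be simulated in polynomial time with exponentially small total variation error. The total reward is at most $Kn\gamma$. By averaging polynomially many runs, we can estimate $V^{Alg}$ to any inverse-polynomial accuracy with high probability. The same holds for $V^{HS}$ on a basic instance, since each run requires only a maximum matching.

### 7.1. Proof of Theorem 2

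(a) Take the instance of Theorem 1. Choose $\gamma\ge n^2$, polynomial in $n$, with $Cn^C\gamma^{-\epsilon}\le1$. If $\Phi$ is true, then
$$V^{HS}-V^{Alg}=\Delta^*+Reg^{Alg}\le(2+Cn^{1/21})g\sqrt\gamma\le\tfrac12n^{1/20}g\sqrt\gamma .$$
If $\Phi$ is false, then $V^{HS}-V^{Alg}\ge n^{1/20}g\sqrt\gamma$. Simulation distinguishes the two cases.

(b) Take $r=\lceil(Cn)^{1/\epsilon}\rceil$ disjoint copies of the instance, with $\gamma=n^2$. The copies have independent arrivals, so both $V^*$ and $V^{HS}$ add across them. The regret on the union is at most $C(rn)^{1-\epsilon}\sqrt\gamma\le r\sqrt\gamma$. The algorithm's loss against hindsight, divided by $r$, therefore lies in $[\Delta^*,\Delta^*+\sqrt\gamma]$, where $\Delta^*$ refers to one copy. Simulation again decides $\Phi$. □

### 7.2. Proof of Theorem 3

Take the basic instance of Theorem 1, number its resources $1,\dots,J$, and let them recur for $K$ cycles. Add an overflow resource type 0, with $s_0=L$ and $\bar c_0=2L\sum_i\bar\lambda_i$. The new size is at most $3n$.

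For a customer type $i$ with choices $j_1,j_2$, put
$$\psi_i(j)=1-(j-j_1)^2(j-j_2)^2\quad(1\le j\le J),\qquad\psi_i(0)=0 .$$
Let $\omega=J^4$. Then $\psi_i(j)=1$ for the two compatible resources, and $1-\omega\le\psi_i(j)\le0$ for all others.

Let $x_i$ consist of the five coefficients of the quartic above, followed by 1. Set
$$y_j=(1,j,j^2,j^3,j^4,\omega+s_j/L),\qquad y_0=(0,0,0,0,0,\omega+1),$$
$$A=\frac{I_6}{\omega+2},\qquad a=-\frac1{L(\omega+2)} .$$

A customer arriving at time $(k-1)L+t$, with $0<t\le L$, can book only in cycles $k'\in\{k,k+1\}$. Its mean reward from $(j,k')$ is
$$\frac{(\omega+t/L)+\psi_i(j)-(k'-k)}{\omega+2}\in[0,1].$$
Call $\omega+t/L$ the customer's *base amount*. The expected total base amount per cycle is $\beta=\gamma L(\omega+\tfrac12)\sum_i\bar\lambda_i$.

The numerator exceeds the base amount only for a compatible resource in the current cycle, and then it does so by 1. Within any cycle, such assignments form a feasible randomized policy for the basic instance. Their expected number is therefore at most that instance's value $V^*$.

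Conversely, run the optimal basic policy in each cycle, and send all other customers to the current overflow resource. By (3), at most $1/4$ of a customer per cycle, in expectation, finds it full. Writing $V_K^*$ for the optimal value over $K$ cycles, we obtain
$$V^*-\frac{\omega+1}4\le\frac{(\omega+2)V_K^*}K-\beta\le V^* .$$

Suppose an efficient algorithm has the stated regret. Choose first $\gamma\ge n^2$ and then $K$, both polynomial in $n$, so that
$$\frac{(\omega+2)Reg^{Alg}}K+\frac{\omega+1}4\le\sqrt\gamma .$$
Then $(\omega+2)V^{Alg}/K-\beta$ lies in $[V^*-\sqrt\gamma,V^*]$. Estimating this quantity and the basic instance's $V^{HS}$ gives $\Delta^*$ to within $2\sqrt\gamma$. By Theorem 1, this decides $\Phi$. □

## Appendix A: Proof of Proposition 1

We use the coupling argument of Vera and Banerjee (2021), keeping track of the dependence on $n$.

When a type-$i$ customer arrives at time $t$, put $\mu=\gamma(L-t)$. Solve the transportation LP with the remaining capacities and demand vector $\mu\bar\lambda$, treating rejection as an uncapacitated option. Choose the option that receives the most type-$i$ flow. There are at most three options, so this flow is at least $\mu/3$. In particular, the choice is feasible.

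If the demand vector changes from $d$ to $d'$, some new optimal flow differs from the old one by at most $\|d-d'\|_1$ on each arc. To see this, decompose the difference of two optimal flows into conformal paths and cycles. Each cycle has zero gain, by optimality of both flows, and can be removed. The paths carry at most $\|d-d'\|_1$ in total.

Let $N$ be the vector of actual later arrivals, and put $X=\|N-\mu\bar\lambda\|_1$. Suppose $X+1<\mu/3$. Then some optimal flow for the current and later customers uses the chosen option. By integrality, so does some optimal assignment. In this case, the decision does not reduce the sum of the reward collected and the remaining hindsight value. Otherwise it reduces that sum by at most 2, since it removes one customer and at most one unit of capacity.

For $\mu\ge6$, the Poisson fourth moment and Minkowski's inequality give $E[X^4]\le4n^4\mu^2$. Hence
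$$P(X+1\ge\mu/3)\le P(X\ge\mu/6)\le(72n^2/\mu)^2 .$$
Customers arrive at intensity at most $n$ per unit of $\mu$. Summing the reductions gives
$$V^{HS}-V^{Alg}\le2n\int_0^\infty\min\{1,(72n^2/\mu)^2\}\,d\mu=288n^3.\qquad\square$$
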